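\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cT}{\mathcal{T}}

\begin{document}
\title{Age of Changed Information: An Unconditional Update Criterion and the Limits of Threshold Policies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Age of Changed Information (AoCI) measures how long a receiver has gone without an update that carries new content. We study the Markov decision process of Wang \emph{et al.}, in which the AoCI is traded against an update cost $c$ over an erasure channel, and we leave the ages unbounded. The known sufficient criterion for updating needs a condition on the return probability that excludes even a sticky symmetric binary source. We prove a criterion that needs no such condition and applies to every irreducible source with uniform stationary distribution. If the return probabilities do not depend on the source state, or if the spectrum is nonnegative, it says that updating is optimal whenever $q(\delta)\Delta\geq\delta+c$. Here $\Delta$ is the AoCI, $\delta$ is the age of information and $q(\delta)$ is the content change probability. The earlier criterion has $c/p$ in place of $c$, where $p$ is the success probability, and our right-hand side cannot be lowered to $0.9\delta+c$ for any $p$ or $c$. For the remaining sources, $q(\delta)$ is replaced by an explicit, possibly smaller coefficient. We then study exact threshold structure. A monotone switching curve is optimal for every symmetric source with nonnegative correlation, and an AoCI threshold is optimal for the simple random walk on an even cycle. In contrast, for a reversible four-state source with a suitable cost and channel, no threshold policy is optimal.
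\end{abstract}

\begin{IEEEkeywords}
Age of changed information, Markov sources, Markov decision processes, threshold policies.
\end{IEEEkeywords}

\section{Introduction}

Monitoring applications in the Internet of Things need recent information from sensors that can afford few transmissions. The Age of Information (AoI) \cite{kaul} is the usual measure of recency, and controlling it is subtle, since updating as early as possible can be suboptimal \cite{sun}. The AoI treats all deliveries alike. Content-aware metrics, such as the Age of Incorrect Information (AoII) \cite{maatouk}, do not, but they usually depend on the current state of the source, which the receiver cannot see. The Age of Changed Information (AoCI) \cite{lin,wang} can be computed by the receiver: it is reset only when a delivered sample differs from the previous one.

The natural question is when a sample is worth its cost. Let $\Delta$ be the AoCI, $\delta$ the AoI, $p$ the success probability and $c$ the weighted update cost. Let $r(\delta)=1-q(\delta)$ be the probability that the source is in the same state after $\delta$ slots. The closest earlier results are as follows.
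\begin{itemize}
\item Lin \emph{et al.} \cite{lin} posed the problem as a Markov decision process (MDP) with unbounded ages. They proved that a threshold policy is optimal for an independent and identically distributed (i.i.d.) uniform binary source.

\item Wang \emph{et al.} \cite[Theorem 1]{wang} considered $M$-state sources, with upper limits on the ages. Their theorem states that updating is optimal when
\begin{equation}
q(\delta)\Delta\geq\delta+c/p,\label{eq:old}
\end{equation}
provided that the value iterates $V_k$ satisfy
\begin{equation}
r(1)-r(\delta+1)\leq\frac{\delta}{V_k(\Delta+1,1)-V_k(1,1)}\quad\text{for all }\Delta\text{ and }k.\label{eq:oldcond}
\end{equation}
For $k=1$ the denominator equals $\Delta$. As the upper limits grow, (\ref{eq:oldcond}) therefore becomes $r(\delta+1)\geq r(1)$, which fails at every $\delta$ if $r$ is strictly decreasing. As its authors point out, the theorem is one-sided and does not give a threshold structure. They proved such a structure when $r(\delta)$ is constant. The same objective and state were recently adopted for digital twin synchronization in \cite{farag}.

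\item Sampling an unobserved Markov source has also been studied under other costs, namely detection ages \cite{champati,garde} and the discounted AoII \cite{zanni}. The problem also resembles classical inspection models. Barlow, Hunter and Proschan \cite{barlow} gave conditions under which optimal inspection intervals shrink, and Ross \cite{ross} showed that optimal inspection and replacement rules need not be monotone. In those two models a failure persists until it is repaired, whereas our source can return to its old state unnoticed.
\end{itemize}

To our knowledge, it has remained open whether (\ref{eq:oldcond}) is needed, and whether threshold policies minimize the AoCI cost for correlated sources. We address both questions, with unbounded ages, for irreducible sources with uniform stationary distribution. Our contributions are the following.
\begin{itemize}
\item We prove, with no condition such as (\ref{eq:oldcond}), that updating is the only optimal action when $\hat q(\delta)\Delta\geq\delta+c$ (Theorem \ref{thm:main}). The coefficient $\hat q\leq q$ is explicit and is positive wherever $q$ is. It equals $q$ if the return probabilities do not depend on the source state, as in all examples of \cite{wang}, or if the spectrum is nonnegative. For these sources we thus remove (\ref{eq:oldcond}) and also reduce the cost term in (\ref{eq:old}) from $c/p$ to $c$. At each fixed state, the conclusion carries over to sufficiently large upper limits on the ages.

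\item For symmetric sources with nonnegative correlation, we prove that an AoCI threshold that is non-increasing in the AoI is optimal (Theorem \ref{thm:curve}). For general sources with nonnegative spectrum, we prove this on the region $\Delta\geq\theta-1/p$, where $\theta$ is the optimal cost. We deduce that $\delta+c$ in Theorem \ref{thm:main} cannot be replaced by $0.9\delta+c$, whatever $p$ and $c$ are.

\item For reversible sources of period two, we prove a threshold structure at every AoI with $r(\delta)\leq1/(2-p)$ (Theorem \ref{thm:periodic}). We also construct a reversible source, a cost and a channel for which no threshold policy is optimal (Theorem \ref{thm:counter}). Hence Theorem \ref{thm:main} cannot be upgraded to a threshold structure for all sources.
\end{itemize}

Section II describes the system. Section III formulates the MDP and presents the main theorem. Section IV treats three special cases, and Section V concludes. The proofs are in the Appendix.

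\section{System Overview}

\subsection{System Model}

We use the model of \cite{wang}. The source is an irreducible Markov chain on $M\geq2$ states, with transition matrix $P$ and uniform stationary distribution. In slot $k$ the sensor either idles ($a_k=0$) or sends a fresh sample ($a_k=1$). Each transmission is delivered within its slot with probability $p\in(0,1]$, independently of everything else, and its outcome is known at once. Decisions cannot depend on source values that have not been delivered. A transmission has weighted cost $c\geq0$. In the notation of \cite{wang}, $p=p_s$ and $c=\omega C_u$.

\subsection{Freshness Metric}

The AoI $\delta_k$ drops to one after each delivery. The AoCI $\Delta_k$ drops to one after each delivery whose content differs from that of the preceding delivery. We call this event a \emph{reset}. In all other slots the respective age grows by one. As in \cite{lin}, neither age has an upper limit.

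Following \cite{wang}, a delivery at AoI $n$ causes a reset with probability $q(n)=1-r(n)$, where
\[
r(n)=\frac1M\sum_{i=1}^M P^n(i,i),\qquad n\geq0.
\]
Irreducibility gives $q(1)>0$. We say that the source has \emph{state-independent returns} if $P^n(i,i)$ does not depend on $i$, as for every random walk on a finite group. The description by $r$ is then exact. For other sources it averages over the stored content, and our results concern this averaged model.

Let $\hat r(d)$ be the smallest number that is at least $r(d)$ and satisfies
\begin{equation}
q(d+n)\leq q(d)+\hat r(d)\,q(n)\quad\text{for all }n\geq1,\label{eq:rhat}
\end{equation}
and put $\hat q(d)=1-\hat r(d)$. Averaging $P^{d+n}(i,i)\geq P^d(i,i)P^n(i,i)$ over $i$ shows that
\[
1-\max_iP^d(i,i)\leq\hat q(d)\leq q(d).
\]
In particular, $q$ is subadditive. We record two further facts.

First, $\hat q(d)>0$ whenever $q(d)>0$. Indeed, suppose that $P^d(i,i)=1$. A doubly stochastic matrix cannot increase the largest entry of a distribution, so the chain started at $i$ moves deterministically. By irreducibility, $P^d=I$ and $q(d)=0$.

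Second, $\hat q(d)=q(d)$ if and only if $r(d+n)\geq r(d)r(n)$ for all $n$. This holds under state-independent returns. It also holds if $P$ has \emph{nonnegative spectrum}, meaning that all its eigenvalues $\lambda_j$ lie in $[0,1]$. In that case $r(n)=\frac1M\sum_j\lambda_j^n$ is positive, non-increasing, convex and log-convex.

\subsection{Problem Formulation}

Starting from $(\Delta_1,\delta_1)=(1,1)$, we seek a stationary deterministic policy that attains
\begin{equation}
\min_\pi\ \limsup_{K\to\infty}\frac1K\sum_{k=1}^K\E[\Delta_k+ca_k].\label{eq:problem}
\end{equation}
The \emph{zero-wait} policy transmits in every slot. A \emph{threshold policy} is one for which $\pi(\Delta,\delta)=1$ implies $\pi(\Delta',\delta)=1$ for all $\Delta'\geq\Delta$.

\section{Optimal Update Policy Design}

\subsection{MDP Formulation}

The MDP has the following elements.
\begin{itemize}
\item States and actions: the state is a pair $(\Delta,\delta)$ of positive integers, and the action is $a\in\{0,1\}$.
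\item Transition probability: the next state is $(1,1)$ with probability $apq(\delta)$, is $(\Delta+1,1)$ with probability $apr(\delta)$, and is $(\Delta+1,\delta+1)$ otherwise.
\item Cost: one slot costs $\Delta+ca$.
\end{itemize}
With the normalization $V(1,1)=0$, the Bellman equation is
\begin{equation}
\theta+V(\Delta,\delta)=\min_{a\in\{0,1\}}\big\{\Delta+ca+(1-ap)V(\Delta+1,\delta+1)+apr(\delta)V(\Delta+1,1)\big\}.\label{eq:bellman}
\end{equation}

We solve it one reset cycle at a time, by the usual parametric treatment of ratio objectives \cite{dinkelbach}. For real $x$ and an integer $d\geq0$, start with AoI $d+1$ in slot $1$, let $L$ be the slot of the first reset, and define
\begin{equation}
u(x,d)=\inf\ \E\sum_{k=1}^L(x+k+ca_k).\label{eq:u}
\end{equation}
The infimum is over all causal policies of the MDP. Throughout, $S$ is a geometric variable on $\{1,2,\dots\}$ with mean $1/p$, and
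\[
\bar L=\frac{1}{p\,\E q(S)}
\]
is the mean cycle length of the zero-wait policy.

\begin{lem}\label{lem:value}
The function $u(\cdot,d)$ is finite and concave. Its slopes are at least $1/p$, and at least $\bar L$ if $d=0$. Let $-\theta$ be the unique zero of $u(\cdot,0)$, and set $U(t,d)=u(t-\theta,d)$. Then $\theta$ is the value of (\ref{eq:problem}), and $V(\Delta,\delta)=U(\Delta-1,\delta-1)$ solves (\ref{eq:bellman}). A stationary policy is optimal if and only if it takes a minimizing action in (\ref{eq:bellman}) at every state that it reaches with positive probability.
\end{lem}
\begin{IEEEproof}
See Appendix \ref{app:value}.
\end{IEEEproof}

An \emph{optimal action} will mean a minimizer in (\ref{eq:bellman}) for this $V$. It is convenient to let the AoCI $t$ be real. Define
\[
W(t)=U(t,0),\qquad D(t,d)=U(t,d)-r(d)W(t),\qquad A(t,n)=\sum_{k=1}^n(t+k-\theta).
\]
The function $W$ is concave and increasing, with $W(0)=0$. At state $(t,d)$, idling costs $pD(t,d)-c$ more than updating. We therefore let $\pi^*$ be the optimal policy that updates exactly on
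\[
\cU=\{(t,d):d\geq1,\ D(t,d)\geq c/p\}.
\]

\subsection{Structural Analysis and Optimal Policy}

The main theorem rests on three further lemmas. Until its first delivery, a deterministic policy just follows a fixed list of transmission slots. Let $\cT$ be the set of first delivery times $\tau$ that arise from such lists and have $\E\tau^2<\infty$.

\begin{lem}\label{lem:first}
For all real $t$ and all $d\geq0$,
\begin{equation}
U(t,d)=\frac cp+\min_{\tau\in\cT}\E\big[A(t,\tau)+r(d+\tau)W(t+\tau)\big],\label{eq:first}
\end{equation}
and the list used by $\pi^*$ attains the minimum. Every $\tau\in\cT$ satisfies
\begin{equation}
\E\tau\geq1/p,\qquad\E A(t,\tau)\geq(t-\theta+1/p)\,\E\tau,\label{eq:tau}
\end{equation}
with equalities for $\tau=S$.
\end{lem}
\begin{IEEEproof}
See Appendix \ref{app:first}.
\end{IEEEproof}

\begin{lem}\label{lem:zero}
We have $u(x,0)\leq\bar L(x+c+\bar L+1)$ for all $x$. In particular, $\theta\leq c+\bar L+1$.
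\end{lem}
\begin{IEEEproof}
See Appendix \ref{app:zero}.
\end{IEEEproof}

\begin{lem}\label{lem:bounds}
Let $t>0$, $d\geq1$ and $\sigma=W(t)/t$. If $t\geq d$, then
\begin{equation}
D(t,d)\geq(q(d)t-d)\sigma-d(t-\theta).\label{eq:B1}
\end{equation}
If $\beta:=\hat q(d)(t-\theta+1/p)-(q(d)-\hat q(d))\sigma$ is nonnegative, then
\begin{equation}
pD(t,d)-c\geq\beta-\hat r(d)c.\label{eq:B2}
\end{equation}
\end{lem}
\begin{IEEEproof}
See Appendix \ref{app:bounds}.
\end{IEEEproof}

Bound (\ref{eq:B1}) is useful when $\theta$ is large, and (\ref{eq:B2}) when $\theta$ is small. Lemma \ref{lem:zero} lets us combine them so that both $\theta$ and $\sigma$ disappear.

\begin{thm}\label{thm:main}
Consider the MDP with unbounded ages, for any irreducible source with uniform stationary distribution, any $p\in(0,1]$ and any $c\geq0$.
\begin{itemize}
\item[(a)] Updating is the only optimal action at every state with
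\begin{equation}
\hat q(\delta)\,\Delta\geq\delta+c.\label{eq:main}
\end{equation}
If the source has state-independent returns or nonnegative spectrum, then (\ref{eq:main}) reads $(1-r(\delta))\Delta\geq\delta+c$.
\item[(b)] If $\hat q(d)=q(d)>0$, then $(t,d)\in\cU$ for every real $t>0$ with $t\geq\theta-1/p+c\,r(d)/q(d)$.
\end{itemize}
\end{thm}
\begin{IEEEproof}
See Appendix \ref{app:main}.
\end{IEEEproof}

Criterion (\ref{eq:main}) involves neither the value function nor the channel. When $\hat q=q$, its region contains that of (\ref{eq:old}), and the ratio of the old AoCI level to the new one tends to $1/p$ as $c$ grows. When $\hat q<q$, we do not claim that the regions are nested. In part (b), the cost of any policy may be substituted for $\theta$.

The criterion also applies to the finite MDP of \cite{wang}, in the following sense.

\begin{cor}\label{cor:caps}
Fix a state that satisfies (\ref{eq:main}). If the AoCI and the AoI are truncated at $\hat\Delta$ and $\hat\delta$, then updating remains the only optimal action at this state once both limits are large enough.
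\end{cor}
\begin{IEEEproof}
See Appendix \ref{app:caps}.
\end{IEEEproof}

\section{Special Case Study}

We now ask when $\pi^*$ also idles everywhere below its first update level. The ages are again unbounded.

\subsection{Case 1: Nonnegative Spectrum}

The basic example is the \emph{symmetric source with nonnegative correlation},
\begin{equation}
P=\lambda I+\frac{1-\lambda}{M}\mathbf 1\mathbf 1^{\mathsf T},\qquad0\leq\lambda<1,\label{eq:sym}
\end{equation}
for which $q(n)=(1-1/M)(1-\lambda^n)$. The threshold results of \cite{lin,wang} cover $\lambda=0$. For $\lambda>0$, condition (\ref{eq:oldcond}) fails at every $\delta$.

Call an AoCI level $t$ \emph{ordered} if $(t,d)\in\cU$ implies $(t,d+1)\in\cU$ for all $d\geq1$.

\begin{lem}\label{lem:ordered}
If $P$ has nonnegative spectrum, then every real $t\geq\max\{0,\theta-1/p\}$ is ordered. For the source (\ref{eq:sym}), every real $t\geq0$ is ordered.
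\end{lem}
\begin{IEEEproof}
See Appendix \ref{app:ordered}.
\end{IEEEproof}

The main step is that monotonicity in the AoI forces monotonicity in the AoCI.

\begin{lem}\label{lem:transfer}
Suppose that $P$ has nonnegative spectrum and that every real $t\geq t_0$ is ordered, where $t_0\geq0$. If $t'\geq t\geq t_0$ and $(t,d)\in\cU$, then $(t',d)\in\cU$.
\end{lem}
\begin{IEEEproof}
See Appendix \ref{app:transfer}.
\end{IEEEproof}

\begin{thm}\label{thm:curve}
For the source (\ref{eq:sym}) and all $p$ and $c$, there are integers $\Omega(1)\geq\Omega(2)\geq\cdots\geq1$ such that
\begin{equation}
\pi^*(\Delta,\delta)=1\iff\Delta\geq\Omega(\delta),\label{eq:curve}
\end{equation}
and $\Omega(\delta)\leq\lceil(\delta+c)/q(\delta)\rceil$. For any source with nonnegative spectrum, (\ref{eq:curve}) holds with finite non-increasing thresholds on the states with $\Delta\geq\theta-1/p$.
\end{thm}
\begin{IEEEproof}
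By Lemmas \ref{lem:ordered} and \ref{lem:transfer}, on the stated regions $\cU$ is closed under increasing either coordinate. Theorem \ref{thm:main}(a) gives finiteness and the bound.
\end{IEEEproof}

This structure lets us show that Theorem \ref{thm:main} is nearly tight.

\begin{cor}\label{cor:tight}
For every $p\in(0,1]$ and $c\geq0$, there are a source of the form (\ref{eq:sym}) and a state $(\Delta,1)$ with $q(1)\Delta\geq0.9+c$ at which idling is the only optimal action.
\end{cor}
\begin{IEEEproof}
See Appendix \ref{app:tight}.
\end{IEEEproof}

Thus $\delta+c$ in (\ref{eq:main}) cannot be replaced by $0.9\delta+c$. Taking $c$ large shows that it cannot be replaced by $K\delta+\kappa c$ either, for any constants $K$ and $\kappa<1$. The coefficient of $c$ is therefore optimal on every channel.

\subsection{Case 2: Period Two}

\begin{thm}\label{thm:periodic}
Suppose that the source is reversible and has period two. If $r(\delta)\leq1/(2-p)$, then $\pi^*(\Delta,\delta)=1$ implies $\pi^*(\Delta',\delta)=1$ for all $\Delta'\geq\Delta$.
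\end{thm}
\begin{IEEEproof}
See Appendix \ref{app:periodic}.
\end{IEEEproof}

The simple random walk on a cycle of even length $M\geq4$ has $r(\delta)\leq1/2$ for all $\delta\geq1$. For this source, $\pi^*$ is therefore a threshold policy for all $p$ and $c$. This covers the two walks whose optimal policies are computed numerically in \cite[Figs. 5 and 6]{wang}.

\subsection{Case 3: Two Time Scales}

Let the source consist of two independent bits. In each slot the first flips with probability $5/8$ and the second with probability $(1-e^{-\epsilon})/2$. This four-state chain is reversible, has state-independent returns, and satisfies
\begin{equation}
r(n)=\tfrac14\big(1+(-\tfrac14)^n\big)\big(1+e^{-\epsilon n}\big).\label{eq:two}
\end{equation}

\begin{thm}\label{thm:counter}
Consider the source (\ref{eq:two}) with $c=\epsilon^{-5/2}$. For every sufficiently small $\epsilon>0$ there is $p_0<1$ such that no threshold policy is optimal for (\ref{eq:problem}) when $p_0<p<1$.
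\end{thm}
\begin{IEEEproof}
See Appendix \ref{app:counter}.
\end{IEEEproof}

The reason is that, after an unchanged sample, the sensor can either test the fast bit again at once or wait for the slow bit. The better choice switches abruptly as the AoCI grows. This puts a sharp corner in $W$, and near the corner the benefit of updating decreases with the AoCI.

\section{Conclusion}

We have proved an update criterion for the AoCI decision process that needs no condition on the return probability and has the best possible coefficient of the update cost. We have also established exact threshold structure for symmetric sources with nonnegative correlation and for simple random walks on even cycles, and have shown that it can fail for a reversible source. Three questions remain. The best coefficient of $\delta$ in (\ref{eq:main}) is only located between $0.9$ and $1$. For a general nonnegative spectrum, the structure below $\theta-1/p$ is undetermined. Finally, when returns depend on the source state, an exact model must include the stored content in its state, and we have not analyzed that model.

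\appendix

\subsection{Proof of Lemma \ref{lem:value}}\label{app:value}

Only finitely many terms in (\ref{eq:u}) can be negative, so $u>-\infty$. Under zero-wait, any two consecutive slots contain a reset with probability at least $p^2q(1)$, so $u<\infty$. A policy has finite cost exactly when $\E L^2<\infty$. Its cost is then affine in $x$, with slope $\E L\geq1/p$. This gives concavity and the first slope bound.

For the second, let $\ell(d)=1/p+\bar L\,\E r(d+S)$. Then $\ell(0)=\bar L$ and
\[
\ell(d)=1+(1-p)\ell(d+1)+pr(d+1)\bar L.
\]
Since $q$ is subadditive,
\begin{equation}
\ell(d)-r(d)\bar L=1/p-\bar L\,\E[q(d+S)-q(d)]\geq0.\label{eq:ell}
\end{equation}
Hence also $\ell(d)\leq1+\ell(d+1)$. Iterating these two relations along any policy, from $d=0$, gives $\bar L\leq\E\min\{L,n\}+\Pr(L>n)\sup\ell$. So $\E L\geq\bar L$.

Conditioning on the first slot gives
\begin{equation}
U(t,d)=t+1-\theta+r(d+1)W(t+1)+\min\{D(t+1,d+1),\ c+(1-p)D(t+1,d+1)\},\label{eq:dp}
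\end{equation}
which is (\ref{eq:bellman}) at integer $t$. Iterate (\ref{eq:dp}) $n$ times along a policy that takes minimizing actions. The remainder is nonnegative once $t+n\geq\theta$, so monotone convergence shows that this policy attains $U(t,d)$. A policy that takes another action with positive probability is strictly improved by switching to minimizing actions from that point on.

A stationary policy regenerates at each reset. Its average cost is $\E\sum_{k=1}^L(k+ca_k)/\E L$ if $\E L<\infty$, and is infinite otherwise. As $u(-\theta,0)=0$, this cost is at least $\theta$, with equality exactly when the policy attains $u(-\theta,0)$.

\subsection{Proof of Lemma \ref{lem:first}}\label{app:first}

For $\tau\in\cT$, the mean number of transmissions up to $\tau$ is $1/p$. The delivery at $\tau$ fails to cause a reset with probability $r(d+\tau)$, and the least remaining cost is then $W(t+\tau)$. Since $\pi^*$ attains $U$, this proves (\ref{eq:first}).

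Each slot yields a delivery with conditional probability at most $p$. Hence $\E(\tau-k)^+\geq\Pr(\tau>k)/p$ for all $k\geq0$, with equality for $S$. The case $k=0$ gives $\E\tau\geq1/p$. Summing over $k$ gives $\E[\tau(\tau+1)/2]\geq\E\tau/p$, which proves (\ref{eq:tau}).

\subsection{Proof of Lemma \ref{lem:zero}}\label{app:zero}

Under zero-wait from AoI $1$, we have $L=S+BL'$. Here $B$ is Bernoulli with mean $r(S)$ given $S$, and $L'$ is an independent copy of $L$. Put $\bar q=\E q(S)$ and $m=\E[L(L+1)/2]$. Taking expectations gives $\E L=\bar L$ and $\bar qm=1/p^2+\bar L\,\E[Sr(S)]$, that is,
\begin{equation}
m/\bar L=1/p+\E[Sr(S)]/\bar q.\label{eq:m}
\end{equation}
We claim that
\begin{equation}
\E[Sr(S)]\leq1+\frac{1-p}{p}\,\E r(S).\label{eq:cov}
\end{equation}
This is clear for $p=1$. For $p<1$, by linearity it suffices to prove it with $P^n(i,i)$ in place of $r(n)$. Let $R(z)=\sum_{n\geq0}P^n(i,i)z^n$, and let $\rho$ be the first return time to $i$. The renewal equation gives
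\[
(1-z)R(z)=\Big(\sum_{n\geq0}\Pr(\rho>n)z^n\Big)^{-1},
\]
which is non-increasing on $[0,1)$. So $(1-z)R'(z)\leq R(z)$, and at $z=1-p$ this is (\ref{eq:cov}).

The right side of (\ref{eq:cov}) equals $\bar q+(1-\bar q)/p$. Hence (\ref{eq:m}) gives $m/\bar L\leq\bar L+1$. The lemma follows from $u(x,0)\leq\bar L(x+c)+m$ and $u(-\theta,0)=0$.

\subsection{Proof of Lemma \ref{lem:bounds}}\label{app:bounds}

Here and in the next proof, $r,q,\hat r,\hat q$ without an argument are evaluated at $d$. Since $W$ is concave and $W(0)=0$, we have $W(s)\geq\sigma s$ for $0\leq s\leq t$, and $W(t+n)-W(t)\leq\sigma n$ for $n\geq0$.

Idling for $d$ slots shows that $W(t-d)\leq A(t-d,d)+U(t,d)$. Also $A(t-d,d)\leq d(t-\theta)$. For $t\geq d$ we obtain $U(t,d)\geq(t-d)\sigma-d(t-\theta)$, and subtracting $rt\sigma$ gives (\ref{eq:B1}).

Next, (\ref{eq:rhat}) says that $r(d+n)\geq\hat r\,r(n)-(q-\hat q)$. Let $\tau$ attain (\ref{eq:first}). As $W(t+\tau)\geq0$,
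\begin{align*}
D(t,d)-c/p\geq{}&\hat q\,\E A(t,\tau)-(q-\hat q)\,\E[W(t+\tau)-W(t)]\\
&+\hat r\,\big(\E[A(t,\tau)+r(\tau)W(t+\tau)]-W(t)\big).
\end{align*}
By (\ref{eq:tau}), the first line on the right is at least $\beta\,\E\tau\geq\beta/p$. By (\ref{eq:first}) with $d=0$, the second line is at least $-\hat rc/p$. This proves (\ref{eq:B2}).

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

In part (b) we have $\beta=q(t-\theta+1/p)\geq rc$, so (\ref{eq:B2}) gives the claim.

For part (a), let $(t,d)$ satisfy $\hat qt\geq d+c$. Then $\hat q>0$ and $t\geq d$. Suppose that $D(t,d)\leq c/p$. Then $\beta\leq\hat rc$, either because $\beta<0$ or by (\ref{eq:B2}). Thus
\begin{equation}
\hat q(t-\theta)\leq\hat rc+(q-\hat q)\sigma-\hat q/p.\label{eq:s1}
\end{equation}
Lemma \ref{lem:value} gives $\sigma\geq\bar L$, so $\theta\leq c+\sigma+1$ by Lemma \ref{lem:zero}. Substituting this into (\ref{eq:s1}) yields
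\begin{equation}
q\sigma\geq\hat qt-c+\hat q(1/p-1)\geq d+\hat q(1/p-1).\label{eq:s2}
\end{equation}
Multiply (\ref{eq:B1}) by $\hat q$, and use $\hat qt\geq d+c$, (\ref{eq:s1}) and then (\ref{eq:s2}):
\begin{align*}
\hat qD(t,d)&\geq\big(q(d+c)-\hat qd\big)\sigma-d\big(\hat rc+(q-\hat q)\sigma-\hat q/p\big)\\
&=c(q\sigma-d\hat r)+d\hat q/p\\
&\geq c\hat q(d-1+1/p)+d\hat q/p.
\end{align*}
Hence $D(t,d)\geq(c+d)/p$, a contradiction. Therefore $D(t,d)>c/p$.

\subsection{Proof of Corollary \ref{cor:caps}}\label{app:caps}

Fix a starting state, and let $\vartheta$ range over a bounded neighborhood of $\theta$. Charge $\Delta_k-\vartheta+ca_k$ per slot until the first reset. Let $J_K$ be the least expected charge over the first $K$ slots, where $K$ is large. For large enough upper limits, the truncated and untruncated models agree during these slots, and all later charges are positive. So the optimal total charge in either model is at least $J_K$.

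Comparison with zero-wait bounds $J_K$ from above uniformly in $K$. A policy attaining $J_K$ therefore has $\Pr(L>K)=O(K^{-2})$. Continuing it by zero-wait adds $O(K)\Pr(L>K)=O(1/K)$ in either model.

Thus the optimal total charges of the truncated model converge to those of the untruncated one, uniformly in $\vartheta$. As in Appendix \ref{app:value}, the truncated optimal average cost is the $\vartheta$ at which the charge from $(1,1)$ vanishes, and the charges at this $\vartheta$ form the value function. Since $u(\cdot,0)$ is strictly increasing, this $\vartheta$ tends to $\theta$. The value functions therefore converge pointwise, and the strict inequality of Theorem \ref{thm:main}(a) persists.

\subsection{Proof of Lemma \ref{lem:ordered}}\label{app:ordered}

By (\ref{eq:first}),
\[
\frac{D(t,d)-c/p}{r(d)}=\min_{\tau\in\cT}\Big\{\frac{\E A(t,\tau)}{r(d)}+\E\Big[\frac{r(d+\tau)}{r(d)}W(t+\tau)\Big]\Big\}-W(t).
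\]
For $t\geq\max\{0,\theta-1/p\}$, both $\E A(t,\tau)$ and $W(t+\tau)$ are nonnegative. As $r$ is non-increasing and log-convex, the right side is non-decreasing in $d$. This proves the first claim. Note also that Theorem \ref{thm:main}(b) gives
\begin{equation}
(t,d)\in\cU\quad\text{for all }d\geq1\text{ and }t\geq t_1:=\theta+c\,r(1)/q(1).\label{eq:t1}
\end{equation}

For the source (\ref{eq:sym}), we have $q(d+n)=q(n)+\lambda^nq(d)$. We use the familiar representation of a value function as a minimum of affine functions of a belief \cite{sondik}, and keep track of the intercepts. We claim that for each $t\geq0$ there is a finite family $F_t$ of affine functions with
\begin{equation}
D(t,d)=\min_{f\in F_t}f(q(d))\quad(d\geq0),\qquad f(0)\leq c/p\quad(f\in F_t).\label{eq:family}
\end{equation}
This suffices. If $(t,d)\in\cU$, then each $f\in F_t$ has $f(q(d))\geq c/p\geq f(0)$, so its slope is nonnegative, and $D(t,d+1)\geq c/p$.

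For $t\geq t_1$, the time $S$ attains (\ref{eq:first}) for every $d\geq0$. Then $D(t,d)$ is affine in $q(d)$ and vanishes at $d=0$, so (\ref{eq:family}) holds.

Now assume (\ref{eq:family}) at $t+1$. Let $F$ consist of the functions $f$ and $c+(1-p)f$ for $f\in F_{t+1}$, and let $g=\min_{f\in F}f$. All members of $F$ are at most $c/p$ at zero, and $g(0)=0$. By (\ref{eq:dp}),
\[
D(t,d)=g\big(q(1)+\lambda q(d)\big)-g(q(1))+Kq(d),\qquad K=W(t)-\lambda W(t+1).
\]
Keep only those $f\in F$ that equal $g$ at some point $b\geq q(1)$. For such an $f$, the function $f-g$ is convex, nonnegative and zero at $b$, so it is non-increasing on $[0,b]$. Hence $f(q(1))-g(q(1))\leq f(0)\leq c/p$. The functions $y\mapsto f(q(1)+\lambda y)-g(q(1))+Ky$ therefore form the required family $F_t$.

\subsection{Proof of Lemma \ref{lem:transfer}}\label{app:transfer}

A prime on a function denotes its right derivative in the AoCI. On $[0,\infty)$ the function $W'$ is positive, bounded and non-increasing, so we may differentiate under expectations. For $n\geq-1$ and $d\geq0$, put
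\begin{align*}
\Phi(t,n)&=c/p+\E[A(t,n+S)+r(n+S)W(t+n+S)],\\
H(t,d)&=\E[A(t,S)+r(d+S)W(t+S)]-r(d)W(t).
\end{align*}
By Lemma \ref{lem:first},
\begin{equation}
D(t,d)-c/p\leq H(t,d),\quad\text{with equality if }(t+j,d+j)\in\cU\text{ for all }j\geq1.\label{eq:DH}
\end{equation}
Conditioning $\Phi(t,n-1)$ on whether $S=1$ gives
\begin{equation}
\Phi(t,n)-\Phi(t,n-1)=pH(t+n,n),\qquad n\geq0.\label{eq:PhiH}
\end{equation}
Let $w(t)=\min\{n\geq0:(t+n+1,n+1)\in\cU\}$, which is finite by (\ref{eq:t1}). Let $\gamma(n)=r(n-1)-r(n)$, which is nonnegative and non-increasing.

Denote by $\mathcal P(v)$ the statement that, for all $t\geq v$,
\begin{itemize}
\item[(i)] $(t,d)\in\cU$ implies $(t',d)\in\cU$ for all $t'\geq t$;
\item[(ii)] $H'(t,d)\geq0$ for all $d\geq w(t)$.
\end{itemize}
For $v\geq t_1$, (i) follows from (\ref{eq:t1}). Zero-wait is then optimal from $t\geq v$, so $W'=\bar L$ there, and (ii) is (\ref{eq:ell}). It remains to derive $\mathcal P(v)$ from $\mathcal P(v+1)$ for $v\geq t_0$.

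\emph{Step 1: the waiting time.} On the levels $t\geq v+1$, the set $\cU$ is closed under increasing either coordinate. Hence, on $[v,\infty)$, the function $w$ is non-increasing, $w(s+1)\geq w(s)-1$, and $W(s)=\Phi(s,w(s))$. Since $D$ is continuous in $t$, the set $\cU$ is closed, so the integer-valued function $w$ is constant on a right neighborhood of each point. Therefore
\[
W'(s)=\Phi'(s,w(s)),\qquad s\geq v.
\]

\emph{Step 2: two estimates.} Put $e(s)=1+W'(s+1)-W'(s)$. We claim that, for $s\geq v$ and $d\geq w(s)$,
\begin{align}
W'(s)&\leq d+1/p+\E[r(d+S)W'(s+d+S)],\label{eq:E1}\\
e(s)&\geq\E[\gamma(d+S)W'(s+d+S)].\label{eq:E2}
\end{align}
Write $w=w(s)$. For $n>w$, statement $\mathcal P(v+1)$ gives $H'(s+n,n)\geq0$. By (\ref{eq:PhiH}), $\Phi'(s,w)\leq\Phi'(s,d)$, which is (\ref{eq:E1}).

Likewise $H'(s+1+w,w)\geq0$, so $\Phi'(s+1,w)\geq\Phi'(s+1,w-1)$. As $w(s+1)\in\{w-1,w\}$, it follows that
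\[
e(s)\geq1+\Phi'(s+1,w-1)-\Phi'(s,w)=\E[\gamma(w+S)W'(s+w+S)].
\]
This implies (\ref{eq:E2}), because $\gamma$ and $W'$ are nonnegative and non-increasing.

\emph{Step 3: proof of (ii).} For any sequence $y$ of at most linear growth, $p\,\E[y(S)-y(0)]=\E[y(S)-y(S-1)]$. Apply this to $y(n)=n+r(d+n)W'(t+n)$ to get
\[
pH'(t,d)=\E\big[q(d+S)+r(d+S)e(t+S-1)-\gamma(d+S)W'(t+S-1)\big].
\]
Let $t\geq v$ and $d\geq w(t)$. Insert (\ref{eq:E1}) and (\ref{eq:E2}) at $s=t+S-1$, written with an independent copy $\tilde S$ of $S$:
\begin{align*}
pH'(t,d)\geq{}&\E[q(d+S)-(d+1/p)\gamma(d+S)]\\
&+\E\big[\big(r(d+S)\gamma(d+\tilde S)-\gamma(d+S)r(d+\tilde S)\big)W'(t+d+S+\tilde S-1)\big].
\end{align*}
The second expectation changes sign when $S$ and $\tilde S$ are exchanged, so it is zero. Since $\E q(d+S)=q(d)+\E\gamma(d+S)/p$, the first equals $\sum_{n=1}^d(\gamma(n)-\E\gamma(d+S))\geq0$. This proves (ii).

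\emph{Step 4: proof of (i).} Let $t\geq v$ and $(t,d)\in\cU$. Let $k\geq0$ be minimal with $(t+k+1,d+k+1)\in\cU$, and put $n=d+k$. By $\mathcal P(v+1)$ we have $(t+n+1,n+1)\in\cU$, so $w\leq n$ on $[t,\infty)$. By (ii), the continuous function $H(\cdot,n)$ is non-decreasing there.

Since $t$ is ordered, $(t,n)\in\cU$, and (\ref{eq:DH}) gives $H(t,n)\geq0$. For $t'\geq t+k$, all states $(t'+j,n+j)$ with $j\geq1$ lie in $\cU$. So $D(t',n)-c/p=H(t',n)\geq0$, that is, $(t',n)\in\cU$. In particular $(t+k,d+k)\in\cU$, and minimality forces $k=0$. Thus $n=d$, which proves (i).

\subsection{Proof of Corollary \ref{cor:tight}}\label{app:tight}

Fix $\alpha\in(0,1/2)$, and for each $M$ choose $\lambda$ so that $q(1)=\alpha$. Let $\Omega=\Omega(1)$. By Theorem \ref{thm:curve}, $\pi^*$ updates whenever $\Delta\geq\Omega$, so $S$ attains (\ref{eq:first}) at $t=\Omega$. Hence
\[
0\leq pD(\Omega,1)-c=\alpha(\Omega-\theta+1/p)-(1-\alpha)c+p\,\E\big[(r(1+S)-r(1)r(S))W(\Omega+S)\big].
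\]
We have $r(1+n)-r(1)r(n)=\frac1M(1-\frac1M)(1-\lambda)(1-\lambda^n)\leq\frac1M$. Moreover, $\bar L\leq1/(p\alpha)$ and $\Omega\leq\lceil(1+c)/\alpha\rceil$, so Lemma \ref{lem:zero} bounds $\E W(\Omega+S)$ uniformly in $M$. Therefore, for fixed $\alpha$,
\begin{equation}
\alpha(\Omega-1)\geq\alpha\theta+c-\alpha(1+c+1/p)-O(1/M).\label{eq:tight}
\end{equation}

Let $L$ be the cycle length under $\pi^*$. From $W(0)=0$ we get $\E[L^2/2-\theta L]\leq0$, that is, $\E(L-\theta)^2\leq\theta^2$. No reset can occur before the source first moves. So $\Pr(L>y)\geq e^{-\mu y}$ for $y\geq0$, where $\mu=-\ln(1-\alpha)$. It follows that $\E(L-\theta)^2\geq2e^{-\mu\theta}/\mu^2$. Hence $z=\mu\theta$ satisfies $z^2\geq2e^{-z}$, which forces $z>0.901$. (The root of $z^2=2e^{-z}$ also arises as the optimal threshold for a unit-battery energy harvesting sensor \cite{wu}.)

As $\alpha\to0$ we have $\alpha/\mu\to1$. Taking $\alpha$ small and then $M$ large in (\ref{eq:tight}) gives $\alpha(\Omega-1)\geq0.9+c$. The state $(\Omega-1,1)$ lies outside $\cU$, as required.

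\subsection{Proof of Theorem \ref{thm:periodic}}\label{app:periodic}

The matrix $P$ is symmetric, so its eigenvalues are real. Thus $r$ vanishes on the odd integers and is non-increasing along the even ones. For odd $d$, the function $D(\cdot,d)=U(\cdot,d)$ is increasing, and the claim follows.

Let $d$ be even, $t>0$ and $(t,d)\in\cU$. Since $r(d+n)\leq r(n)$, (\ref{eq:first}) gives $W(s)\geq W(t)\geq U(t,d)\geq c/p$ for all $s\geq t$. We claim that $(s+n,n)\in\cU$ for all $s\geq t$ and odd $n$, which means $U(s+n,n)\geq c/p$. If $s+n\geq\theta$, this follows from (\ref{eq:first}). Otherwise $A(s,n)\leq0$, and idling for $n$ slots gives $U(s+n,n)\geq W(s)-A(s,n)\geq c/p$.

Start $\pi^*$ from $(t+1,1)$. A delivery without a reset occurs only at an even AoI, so until the reset the AoI in slot $k$ has the parity of $k$. By the claim, $\pi^*$ transmits in every odd slot, and each of these transmissions causes a reset with probability $p$. Hence $\E L\leq2/p-1$. Using the same policy from $t'\geq t$ gives $W(t')-W(t)\leq(2/p-1)(t'-t)$. With Lemma \ref{lem:value},
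\[
D(t',d)-D(t,d)\geq\frac{1-(2-p)r(d)}{p}\,(t'-t)\geq0.
\]

\subsection{Proof of Theorem \ref{thm:counter}}\label{app:counter}

We have $r(n)\leq17/32$ for $n\geq1$. By Theorem \ref{thm:main}(b), zero-wait attains $u(y,n)$ for all $y\geq2c$, all $n$ and all $p$. In Steps 1--3 we take $p=1$, so that the times $\tau$ are deterministic. All asymptotic statements refer to $\epsilon\to0$.

\emph{Step 1: the corner.} Here $r(1)<3/8$, and $\bar L=1/q(1)$ tends to $8/5$ from below. The zero-wait cost in (\ref{eq:u}) at $d=0$ is $Z(y)=\bar L(y+c+\bar L)$. Let $N(y)=Z(y)-u(y,0)\geq0$ and
\[
G_n(y)=c+ny+n(n+1)/2+r(n)Z(y+n)-Z(y).
\]
By (\ref{eq:first}),
\begin{equation}
N(y)=\max_{n\geq1}\{r(n)N(y+n)-G_n(y)\}.\label{eq:N}
\end{equation}
Direct calculation gives $G_1=0$. For $n\geq2$ it gives $G_n(y)=\kappa_n(y-\xi_n)$, where
\[
\kappa_n=n-q(n)\bar L\in[n-\tfrac85,n],\qquad
\kappa_n\xi_n=c\,(q(n)\bar L-1)+q(n)\bar L^2-nr(n)\bar L-\frac{n(n+1)}2.
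\]
Since $\xi_n\to-\infty$ as $n\to\infty$, the maximum $x_0=\max_n\xi_n$ is attained at some $n_0$, and $x_0=O(c)$. For $n=\lceil2/\epsilon\rceil$ we have $q(n)\bar L\to\frac25(3-e^{-2})>1$ and $n^2=o(c)$. So $x_0\geq C\epsilon^{-3/2}$ for a constant $C>0$. Backward induction in (\ref{eq:N}), starting from $y\geq2c$, shows that $N=0$ on $[x_0,\infty)$.

If $q(n)\bar L\leq1$, then $\xi_n<7$. Hence $\xi_n\geq x_0-1$ forces $r(n)<r(1)<3/8$. For $n\geq2$ we have $r(n)\geq\frac{63}{256}(1+e^{-\epsilon n})$, so in that case $e^{-\epsilon n}<11/21$. Thus
\begin{equation}
\xi_n\geq x_0-1\quad\Longrightarrow\quad n>1/(2\epsilon).\label{eq:long}
\end{equation}
Choose the integer $t$ with $x:=t-\theta\in[x_0-2,x_0-1)$. By (\ref{eq:N}), $N(x+1)=\kappa_m(\xi_m-x-1)>0$ for some $m$, and $N(x)\geq\kappa_m(\xi_m-x)$. With (\ref{eq:long}), this gives
\begin{equation}
N(x)-N(x+1)\geq\frac1{2\epsilon}-2,\qquad N(x+j)=0\quad(j\geq2).\label{eq:corner}
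\end{equation}

\emph{Step 2: choice of the AoI.} Write $\gamma(n)=r(n-1)-r(n)$, and put
\[
h(y,n)=y+1+r(n+1)Z(y+1)-r(n)Z(y)=y+1+r(n+1)\bar L-\gamma(n+1)Z(y).
\]
Since $r(n)=\frac14(1+e^{-\epsilon n})+O(4^{-n})$, for small $\epsilon$ and all $n\geq1/(2\epsilon)-1$ we have
\[
0<\gamma(n+1)\leq\epsilon e^{-\epsilon n},\qquad|\gamma(n+1)-\gamma(n+2)|\leq\epsilon^2.
\]
For these $n$, the affine function $h(\cdot,n)$ has slope in $(0,1)$. Now
\[
h(x_0+n_0-1,n_0-1)=G_{n_0}(x_0)-G_{n_0-1}(x_0)\leq0,
\]
so $h(x+2,n_0-1)<0$. On the other hand, $h(x+2,n)>0$ for all $n\geq x/2$, because $e^{-\epsilon x/2}Z(x+2)\to0$. Let $d$ be the largest $n$ with $h(x+2,n)<0$. Then $1/(2\epsilon)-1\leq d<x/2$.

\emph{Step 3: four strict inequalities.} Taking $\tau=1$ in (\ref{eq:first}) gives $D(t+2,d)-c\leq h(x+2,d)<0$.

Next, (\ref{eq:first}) gives
\[
D(t,d)-c=\min_{n\geq1}\Big\{\sum_{j=0}^{n-1}h(x+j,d+j)+r(d)N(x)-r(d+n)N(x+n)\Big\}.
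\]
By the choice of $d$, the summands with $j\geq2$ are nonnegative, and the summand with $j=1$ is at least $-1$. For $j=0$,
\[
h(x,d)\geq h(x+2,d+1)-2-\epsilon^2Z(x+2)\geq-O(\epsilon^{-1/2}).
\]
Since $r(d)\geq r(d+1)\geq1/5$, (\ref{eq:corner}) shows that the two terms involving $N$ contribute at least $(1/(2\epsilon)-2)/5$. Hence $D(t,d)>c$.

Finally, let $s\in\{t-d,t-d+2\}$. Then $s\geq s-\theta>x/2$, and $r(s)-r(s+n)\leq e^{-\epsilon s}$ for all $n\geq1$. As $W$ is increasing, (\ref{eq:first}) gives $D(s,s)-c\geq x/2-e^{-\epsilon s}Z(x+2)>0$.

\emph{Step 4: an unreliable channel.} Fix such an $\epsilon$. For $y\geq2c$, the value $u(y,n)$ is the zero-wait cost, which is continuous in $(y,p)$. Finitely many applications of the recursion (\ref{eq:dp}), written in the variable $y=t-\theta$, extend this continuity to every $y$. As $u(\cdot,0)$ has slopes at least one, $\theta$ is continuous in $p$ too. So the four strict inequalities persist for $p<1$ close to one. That is, updating is the only optimal action at $(t,d)$ and at both states $(s,s)$, while idling is the only optimal action at $(t+2,d)$.

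Let $\pi$ be any optimal stationary policy. It reaches each of the two states $(s,s)$ with positive probability, because all earlier transmissions may fail. By Lemma \ref{lem:value} it updates there, and it moves to $(s+1,1)$ with probability $pr(s)>0$. It then reaches $(s+d,d)$ with positive probability. Thus $\pi$ reaches both $(t,d)$ and $(t+2,d)$. Lemma \ref{lem:value} now forces $\pi(t,d)=1$ and $\pi(t+2,d)=0$, so $\pi$ is not a threshold policy.

\end{document}
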